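# Online Multitask Classification with Nonsymmetric Interaction Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multitask Perceptron passes each update to the other tasks through a matrix, which its analysis requires to be symmetric and positive definite. We determine what happens for an arbitrary real matrix $C$ with positive diagonal, such as one defined by a directed task graph. The answer is governed by the smallest half-angle $\theta\in[0,\pi/2]$ of a sector that contains the numerical range of $C$ after row scaling. If $\theta>0$, the Perceptron can be made to err forever on data with a positive margin. If $\theta=0$, its worst-case number of mistakes at margin $\gamma$ is $\Theta(\gamma^{-(h+1)})$, where $h$ is the length of the longest chain of strongly connected components of $C$. For every $\theta<\pi/2$, we show that a Perceptron with power-law memory makes $O(\gamma^{-2\pi/(\pi-2\theta)})$ mistakes, and that no deterministic algorithm sharing its examples through $C$ does better. The new algorithm also gains a factor of nearly $\sqrt K$ over $K$ independent learners on a network in which no two tasks exchange examples in both directions.

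**Keywords:** mistake bounds, Perceptron algorithm, multitask learning, directed graphs, numerical range

## 1. Introduction

We study online classification with $K$ tasks whose influence on one another need not be mutual. A task with reliable labels may be allowed to teach a noisy one without learning from it, or the links between the machines holding the tasks may carry data in one direction only.

The multitask Perceptron of Cavallanti et al. (2010) keeps one weight vector per task. After a mistake on an example $(x,y)$ of task $j$, it adds $C_{ij}\,yx$ to the weight vector of each task $i$. Here $C=A^{-1}$ is the inverse of a symmetric positive definite *interaction matrix*, for instance $A=I+L$ with $L$ the Laplacian of an undirected graph of related tasks. The motivation is that related tasks should profit from one another's corrections.

Neither this motivation nor the update rule involves symmetry. Symmetry enters only in the proof, which treats $C$ as a kernel. We therefore ask for which matrices the algorithm works, and how many mistakes are unavoidable when the sharing pattern is not symmetric.

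### 1.1 Main Contributions

We answer both questions, up to constants depending on $C$, for every real matrix with positive diagonal. The table gives the worst-case number of mistakes at a small margin $\gamma$. The angle $\theta$ and the height $h$ of $C$ are defined in Section 2.

| | Multitask Perceptron | Best algorithm sharing through $C$ |
|---|---|---|
| $\theta=0$ | $\Theta(\gamma^{-(h+1)})$ | $\Theta(\gamma^{-2})$ |
| $0<\theta<\pi/2$ | $\infty$ | $\Theta(\gamma^{-2\pi/(\pi-2\theta)})$ |
| $\theta=\pi/2$ | $\infty$ | $\infty$ |

The previously analyzed matrices have $\theta=0$ and $h=1$. When $0<\theta<\pi/2$, the Perceptron fails already in dimension three with identical tasks, and no choice of learning rates or weight decay repairs it. Even the simplest one-way transfer, from one source task to one target task, raises its number of mistakes from order $\gamma^{-2}$ to order $\gamma^{-3}$.

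The optimal rate is attained by a new algorithm, the *fractional multitask Perceptron*. It gives the $k$-th most recent mistake a weight of order $k^{-2\theta/\pi}$. Its guarantee holds for nonseparable data and extends the hinge loss bound of Cavallanti et al. (2010, Theorem 1), up to a constant in the complexity term.

We then apply these results to directed graphs. For $A=I+L$ on the directed cycle with six tasks, the Perceptron diverges and the optimal number of mistakes is $\Theta(\gamma^{-3})$. On Paley tournaments with identical tasks, the new algorithm makes $O(\sqrt K\gamma^{-2}\ln(K/\gamma))$ mistakes. Every always-convergent multitask Perceptron on the same network can be forced to make $K\lfloor\gamma^{-2}\rfloor$.

Section 2 sets up the problem. Section 3 treats the Perceptron, Section 4 the new algorithm, and Section 5 the matching lower bound. Section 6 contains the applications to graphs.

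### 1.2 Related Work

The closest work is that of Cavallanti et al. (2010), which builds on the multitask kernels of Evgeniou et al. (2005). It has been extended to bounded memory (Cavallanti and Cesa-Bianchi, 2012), to mirror descent (Cesa-Bianchi et al., 2022), to learned interaction matrices (Saha et al., 2011; Laforgue et al., 2022), and to undirected communication networks (Achddou et al., 2024). All these extensions use symmetric interaction matrices.

Asymmetric task relations appear in the batch method of Lee et al. (2016) and in the online method of Murugesan et al. (2016). In the latter, each task evaluates its own predictor on the examples of the others, which is a different mechanism. We know of no earlier characterization of convergence, or of optimal mistake bounds, for a nonsymmetric interaction matrix.

Several of our tools come from control theory. The angle $\theta$ is the *essential phase* of Qiu et al. (2022), who study it for graph Laplacians. Our duality argument follows the theorem of the alternative for diagonal stability of Barker et al. (1978). That fractional integration tolerates more rotation than ordinary integration is classical for linear systems (Matignon, 1996). Our weights are the usual discrete fractional integration weights (Lubich, 1986), and we analyze them by passivity and exponential weighting (Desoer and Vidyasagar, 1975). Cheung and Piliouras (2021) connect passivity with regret in continuous time.

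A polynomial loss caused by the absence of symmetry also appears in the analysis of nested Galerkin approximations (Feischl, 2022; Gantumur, 2026). We do not use those results.

## 2. Nonsymmetric Sharing: Preliminaries

We work in the adversarially chosen task protocol. Before trial $t$, the learner holds a compound vector $w=(w_1,\dots,w_K)\in\mathbb R^{Kd}$. The adversary picks a task $i_t$, a unit vector $x_t\in\mathbb R^d$, and a label $y_t\in\{-1,1\}$. The trial is a *mistake* if $y_tw_{i_t}^\top x_t\le0$. Our lower bounds specify only the products $y_tx_t$. The labels can therefore be chosen so that ties are wrong predictions under either convention for the sign of zero.

Write $\phi_t=e_{i_t}\otimes x_t$ and $B_\otimes=B\otimes I_d$, and let $\ell_t(u)=\max\{0,1-y_tu^\top\phi_t\}$. A sequence has *margin* $\gamma$ if there are unit vectors $u_1,\dots,u_K$ with $y_tu_{i_t}^\top x_t\ge\gamma$ for all $t$.

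A *sharing matrix* is a real $K\times K$ matrix $C$ with positive diagonal. The multitask Perceptron starts from $w=0$ and sets $w\leftarrow w+y_tC_\otimes\phi_t$ after each mistake. More generally, a *$C$-learner* is any deterministic algorithm whose vector before trial $t$ has the form

$$w=\sum_{s<t}\alpha_{t,s}\,C_\otimes\phi_s .$$

The real coefficients may depend on the past in any way. This covers all methods that maintain a dual expansion in the possibly nonsymmetric multitask kernel $\phi^\top C_\otimes\phi'$, including those that retrain on all past data.

Let $P_C(\gamma)$ be the supremum of the number of Perceptron mistakes over all $d$ and all sequences with margin $\gamma$. Let $M_C(\gamma)$ be the infimum of the same quantity over $C$-learners, which may know $\gamma$. Thus $M_C$ measures the cost of committing to the sharing pattern $C$. Except in Section 6.2, asymptotic notation refers to $\gamma\to0$ with $C$ fixed.

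The graph of $C$ has an arc $j\to i$ whenever $i\ne j$ and $C_{ij}\ne0$. The *blocks* of $C$ are its principal submatrices on the strongly connected components. The *height* $h(C)$ is the largest number of components met by a directed path.

We write $\iota=\sqrt{-1}$. For $0\le\theta<\pi/2$, a square matrix $B$ is *$\theta$-sectorial* if $x^*Bx\ne0$ and $|\arg x^*Bx|\le\theta$ for all nonzero complex $x$. A real matrix is $0$-sectorial exactly when it is symmetric and positive definite. Let $\mathcal D$ be the set of positive diagonal matrices. Replacing $C$ by $DC$ with $D\in\mathcal D$ rescales each $w_i$ and changes no prediction. We accordingly define the *angle*

$$\theta(C)=\inf\{\theta:\ DC\text{ is $\theta$-sectorial for some }D\in\mathcal D\},$$

with $\theta(C)=\pi/2$ if the set is empty.

**Lemma 1** *Let $C$ be a sharing matrix.*

*(i) $\theta(DCD')=\theta(C)$ for all $D,D'\in\mathcal D$.*

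*(ii) If $C$ has a single block and $\theta(C)<\pi/2$, then the infimum is attained.*

*(iii) $\theta(C)$ is the largest angle of a block. If $\theta(C)<\pi/2$, there are $D,E_\epsilon\in\mathcal D$ such that $DE_\epsilon CE_\epsilon^{-1}$ converges to a $\theta(C)$-sectorial matrix as $\epsilon\to0$.*

**Proof** Part (i) holds because the congruence $B\mapsto D'BD'$ preserves $\theta$-sectoriality.

For (ii), put $\theta=\theta(C)$. Take a minimizing sequence of diagonal matrices of trace one, and let $D$ be a limit point. Split $DC=S+N$ into its symmetric and skew-symmetric parts. Then $S\succeq0$ and $(\tan\theta)S+\iota N\succeq0$. Hence a real vector with $x^\top Sx=0$ lies in the kernel of both matrices, and so $DCx=0$. If $D_{jj}=0$, taking $x=e_j$ shows that $D_{ii}=0$ whenever $j\to i$. Strong connectivity would then give $D=0$, so $D\in\mathcal D$. Finally, $C$ is nonsingular because $\theta<\pi/2$, and therefore $S\succ0$.

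For (iii), principal submatrices inherit sectoriality, which gives one inequality. Conversely, suppose that the largest block angle $\theta$ is below $\pi/2$. Let $C_0$ be the block diagonal part of $C$, and use (ii) to make $DC_0$ $\theta$-sectorial. Number the components in topological order, and let $k(i)$ be the number of the component of $i$. With $E_\epsilon=\mathrm{diag}(\epsilon^{k(i)})$ we have $DE_\epsilon CE_\epsilon^{-1}\to DC_0$. Since $x^*DC_0x$ is bounded away from zero on the unit sphere, these matrices are $(\theta+o(1))$-sectorial. Now apply (i). ■

In particular, $\theta(C)=0$ if and only if every block becomes symmetric and positive definite after a positive row scaling.

## 3. The Multitask Perceptron with an Arbitrary Matrix

**Theorem 2** *If $\theta(C)=0$, then $P_C(\gamma)=\Theta(\gamma^{-(h(C)+1)})$. If $\theta(C)>0$, then $P_C(\gamma)=\infty$ for all sufficiently small $\gamma$.*

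Section 3.1 handles $0<\theta(C)<\pi/2$. The case $\theta(C)=\pi/2$ follows from Theorem 8, which applies to all $C$-learners. For $\theta(C)=0$, the upper bound is in Section 3.2 and the lower bound is in Appendix A.

### 3.1 Unbalanced Cycles

Call a block $B$ *balanced* if $DB$ is symmetric for some $D\in\mathcal D$. A block with angle below $\pi/2$ has positive principal minors, because a row scaling of it has positive definite symmetric part. If such a block is balanced, its symmetric row scaling is therefore positive definite and its angle is zero. Hence $0<\theta(C)<\pi/2$ implies that some block is unbalanced.

**Theorem 3** *Suppose that $C$ has an unbalanced block. Consider any algorithm that starts from $w=0$ and updates*

$$w\leftarrow\lambda_tw+\eta_t\,y_tC_\otimes\phi_t,$$

*where $\lambda_t,\eta_t\ge0$ may depend on all the examples seen so far. For every $\gamma$ below a threshold depending only on $C$, the algorithm errs on every trial of some infinite sequence in $\mathbb R^3$ that has margin $\gamma$ with $u_1=\dots=u_K$.*

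The theorem covers passive-aggressive step sizes (Crammer et al., 2006) and multiplicative forgetting (Kivinen et al., 2004; Cavallanti et al., 2007). As an example, take $K\ge3$ and the half-update rule of Cavallanti et al. (2010), for which $C_{ii}=1$ and $C_{ij}=1/2$ otherwise. Changing one off-diagonal entry by any nonzero amount makes this matrix unbalanced.

The adversary places the tasks at different phases of a rotation in the plane. The next lemma supplies the phases.

**Lemma 4** *If $C$ has an unbalanced block, there is a nonzero $a\in\mathbb C^K$ such that $\xi_j=\sum_iC_{ij}\bar a_ia_j$ has positive imaginary part whenever $a_j\ne0$.*

**Proof** If $C_{ij}C_{ji}<0$ for some pair, take $a_i=1$, $a_j=\iota\,\mathrm{sgn}(C_{ij})$, and all other entries zero.

Otherwise, call a directed cycle *reversible* if the product of the entries of $C$ along it equals the product in the opposite direction. Suppose that all cycles in the block are reversible. Then each of its arcs has a reverse arc, and the ratios $C_{ij}/C_{ji}$ are positive with product one around every cycle. They therefore have the form $\delta_j/\delta_i$ with all $\delta_i>0$, and the block is balanced. This is Kolmogorov's criterion (see Kelly, 1979).

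So there is a shortest irreversible cycle, say $1\to2\to\dots\to n\to1$, and $n\ge3$. No arc $p\to q$ joins two nonconsecutive vertices of it. Indeed, such an arc closes a shorter cycle, which is reversible, so $q\to p$ is also an arc. That arc closes a second shorter cycle. Multiplying the two reversibility identities and cancelling $C_{pq}C_{qp}$ would show that the original cycle is reversible.

Let $a$ be supported on the cycle, and put $J_j=\mathrm{Im}(\bar a_ja_{j+1})$ with indices modulo $n$. Then

$$\mathrm{Im}\,\xi_j=C_{j-1,j}J_{j-1}-C_{j+1,j}J_j .$$

As a linear map of $J\in\mathbb R^n$, this has determinant $\pm\big(\prod_jC_{j+1,j}-\prod_jC_{j,j+1}\big)\ne0$. Hence some $J$ with no zero entry makes all the $\mathrm{Im}\,\xi_j$ positive.

To realize this $J$, set $a_1=1$ and $a_{j+1}=(r_j+\iota J_j)/\bar a_j$ for $j\le n-2$, choosing the real numbers $r_j$ so that $a_{n-1}\notin\mathbb R$. The two remaining conditions are independent real linear equations for $a_n$. ■

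**Proof** [Theorem 3] Take $a$ from Lemma 4, normalized so that $\sum_i|a_i|=1$. We use only tasks with $a_i\ne0$. Choose $\epsilon\in(0,\pi/2)$ and $\kappa>0$ such that $\mathrm{Im}(e^{-\iota\epsilon}\xi_j)\ge\kappa|a_j|$ for these tasks. Put $c=\max_{i,j}|C_{ij}|$ and $r=\sqrt{1-\gamma^2}$. Assume that $\gamma$ is small enough that $c\gamma^2\le r^2\kappa\sin\epsilon$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and write $w_i=(\omega_i,b_i)$. Let $\sigma=\sum_i\bar a_i\omega_i$, and let $n$ evolve from zero by $n\leftarrow\lambda_tn+\eta_t$. We maintain

$$|\sigma|\ge r\kappa n\qquad\text{and}\qquad b_i\le c\gamma n\ \text{ for all }i. \tag{1}$$

Write $\sigma=|\sigma|e^{\iota\psi}$ and set $f=-\iota e^{\iota(\psi-\epsilon)}$. The candidate for task $i$ is the unit vector $z^i=(rfa_i/|a_i|,\gamma)$. By (1),

$$\sum_i|a_i|\,w_i^\top z^i=-r|\sigma|\sin\epsilon+\gamma\sum_i|a_i|b_i\le0 .$$

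So some task $j$ has $w_j^\top z^j\le0$, and the adversary presents this task with $y_tx_t=z^j$. The update gives $\sigma'=\lambda_t\sigma+\eta_trf\xi_j/|a_j|$, whence

$$|\sigma'|\ge\mathrm{Re}(e^{-\iota\psi}\sigma')=\lambda_t|\sigma|+\eta_tr\,\frac{\mathrm{Im}(e^{-\iota\epsilon}\xi_j)}{|a_j|}\ge r\kappa(\lambda_tn+\eta_t).$$

Also $b_i'=\lambda_tb_i+\eta_t\gamma C_{ij}$, so (1) is preserved. Every example has margin $\gamma$ with respect to $(0,1)\in\mathbb C\times\mathbb R$. ■

### 3.2 One-way Links

We now prove the upper bound of Theorem 2. Let $\theta(C)=0$. After a row scaling, all blocks are symmetric and positive definite.

Fix a component $T$ with block $S$. Let $m_T$ count the mistakes on $T$, and let $m'$ count those on tasks outside $T$ that have an arc into $T$. Let $w_T$ collect the weight vectors of $T$, and measure it in the norm $\|w_T\|_*^2=w_T^\top S_\otimes^{-1}w_T$.

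A mistake on $i\in T$ increases $\|w_T\|_*^2$ by $2y_tw_i^\top x_t+S_{ii}\le S_{ii}$. A mistake counted by $m'$ increases $\|w_T\|_*$ by at most a constant. By induction on time, $\|w_T\|_*\le c_1\sqrt{m_T}+c_2m'$ for constants $c_1,c_2$.

Let $v_T$ be the sum of $y_t\phi_t$ over the mistakes on $T$, restricted to the coordinates of $T$. Then $\|w_T-S_\otimes v_T\|=O(m')$, and the margin condition gives $\gamma m_T\le\sqrt K\,\|v_T\|$. It follows that $\gamma m_T=O(\sqrt{m_T}+m')$, that is,

$$m_T=O(\gamma^{-2}+m'/\gamma).$$

Induction over the components in topological order yields $P_C(\gamma)=O(\gamma^{-(h(C)+1)})$.

## 4. The Fractional Multitask Perceptron Algorithm

By Theorem 3, it is not enough to shrink all past updates by a common factor. We instead weight each update according to its age. For $0<\beta\le1$, define $g_k=g_k(\beta)$ by

$$(1-\zeta)^{-\beta}=\sum_{k\ge0}g_k\zeta^k,\qquad\text{so that}\qquad g_0=1,\quad g_k=\frac{k-1+\beta}{k}\,g_{k-1}.$$

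These weights are of order $k^{\beta-1}$. For $\beta=1$ they all equal one, and the algorithm of Figure 1 is the multitask Perceptron.

> **Parameters:** Sharing matrix $C$ and order $\beta\in(0,1]$.
>
> **Initialization:** $w=0$, $s=0$.
>
> For $t=1,2,\dots$:
>
> 1. Receive $(i_t,x_t)$ and output the sign of $w^\top\phi_t$.
> 2. Receive $y_t$. If $y_tw^\top\phi_t\le0$, set
>
> $$s\leftarrow s+1,\qquad z_s=y_t\phi_t,\qquad w=C_\otimes\sum_{r=1}^{s}g_{s+1-r}(\beta)\,z_r .$$

*Figure 1: The fractional multitask Perceptron algorithm.*

**Theorem 5** *Suppose that $DC$ is $\frac{(1-\beta)\pi}{2}$-sectorial for some $D\in\mathcal D$, and let $S$ be the symmetric part of $DC$. Run the algorithm of Figure 1 on any finite sequence. Let $\mathcal M$ be its set of mistakes and $m=|\mathcal M|$. Then every $u\in\mathbb R^{Kd}$ satisfies*

$$m\le\Lambda+\sqrt{11H}\;m^{1-\beta/2},\qquad\text{where}\quad \Lambda=\sum_{t\in\mathcal M}\ell_t(u),\quad H=\Big(\max_iS_{ii}\Big)\,u^\top S_\otimes^{-1}u. \tag{2}$$

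*In particular, $m\le(11H)^{1/\beta}$ if $\Lambda=0$, and in general*

$$m\le\Lambda+\sqrt{11H}\,(2\Lambda)^{1-\beta/2}+(44H)^{1/\beta}.$$

The algorithm does not need to know $D$. For a symmetric positive definite $C=A^{-1}$, with $D=I$ and $\beta=1$, the quantity $H$ is the complexity term $\max_i(A^{-1})_{ii}\,u^\top A_\otimes u$ of Cavallanti et al. (2010).

The idea is that $C$ contributes a phase of at most $(1-\beta)\pi/2$, while the weights contribute less than $\beta\pi/2$. Their combination is then a positive quadratic form in the sequence of examples. The following lemma quantifies this, and it will also produce the lower bound of Section 5.

**Lemma 6** *Let $0<\nu\le1$, let $B$ be a complex $\frac{(1-\nu)\pi}{2}$-sectorial matrix, and write $\|z\|_B^2=\mathrm{Re}\,z^*Bz$. For complex vectors $z_1,\dots,z_m$ and $0\le\rho<1$, put*

$$q_t=\sum_{s\le t}\rho^{t-s}z_s,\qquad \Phi=\mathrm{Re}\sum_{1\le s\le t\le m}g_{t-s}(\nu)\,\rho^{t-s}\,z_t^*Bz_s .$$

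*Then*

$$\Phi\ge\frac2\pi(1-\rho)^{2-\nu}\left(\sum_{t<m}\|q_t\|_B^2+\frac{\|q_m\|_B^2}{1-\rho^2}\right). \tag{3}$$

*If $\rho=1-1/m$, then moreover*

$$\Phi\ge\frac{2}{3\pi}\,m^{\nu-1}\Big\|\sum_tz_t\Big\|_B^2 . \tag{4}$$

**Proof** Let $Z(\zeta)=\sum_tz_t\zeta^t$. Expanding the power series shows that $\Phi$ is the average over $|\zeta|=1$ of

$$\mathrm{Re}\big[(1-\rho\zeta)^{-\nu}Z(\zeta)^*BZ(\zeta)\big].$$

Write $1-\rho\zeta=re^{\iota\varphi}$. Then $|\varphi|<\pi/2$ and $r\ge r\cos\varphi\ge1-\rho$. Also $Z^*BZ=(1+\iota\tau)\|Z\|_B^2$ with $|\tau|\le\cot(\nu\pi/2)$. Setting $\chi=\pi/2-|\varphi|$ and using the concavity of the sine, we get

$$\mathrm{Re}\big[e^{-\iota\nu\varphi}(1+\iota\tau)\big]\ge\frac{\sin(\nu\chi)}{\sin(\nu\pi/2)}\ge\frac{2\chi}{\pi}\ge\frac2\pi\cos\varphi\ge\frac{2(1-\rho)}{\pi r}.$$

The integrand is therefore at least

$$\frac2\pi(1-\rho)\,r^{-1-\nu}\|Z\|_B^2\ \ge\ \frac2\pi(1-\rho)^{2-\nu}\Big\|\frac{Z(\zeta)}{1-\rho\zeta}\Big\|_B^2 .$$

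The coefficients of $Z(\zeta)/(1-\rho\zeta)$ are $q_1,\dots,q_m,\rho q_m,\rho^2q_m,\dots$, so Parseval's identity gives (3).

For (4), note that $\sum_tz_t=(1-\rho)\sum_{t<m}q_t+q_m$. By the Cauchy–Schwarz inequality, the squared norm of this vector is at most the parenthesis in (3) times $(m-1)(1-\rho)^2+1-\rho^2$. This last factor is at most $3/m$. ■

**Proof** [Theorem 5] Row scaling changes no prediction, so assume that $D=I$. Assume also that $m\ge1$. The matrix $C_\otimes$ is sectorial with the same angle as $C$. Put $c=\max_iS_{ii}$ and $v=\sum_{s\le m}z_s$.

The condition for the $s$-th mistake is $\sum_{r<s}g_{s-r}z_s^\top C_\otimes z_r\le0$. Adding the term $r=s$ gives

$$\sum_{r\le s}g_{s-r}\,z_s^\top C_\otimes z_r\le c .$$

Multiply by $\rho^{2s}$ and sum over $s$. The left-hand side becomes the quantity $\Phi$ of Lemma 6 for the vectors $\rho^sz_s$, and for these vectors $q_m=\rho^mv$. Keeping only the last term of (3), we obtain

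$$\frac2\pi(1-\rho)^{2-\beta}\rho^{2m}\,v^\top S_\otimes v\le c\,\rho^2(1-\rho^{2m}).$$

Take $\rho=m/(m+1)$. Then $\rho^{-2m}\le e^2$ and $\rho^2(1-\rho)^{\beta-2}\le m^{2-\beta}$, so

$$v^\top S_\otimes v\le\frac\pi2(e^2-1)\,c\,m^{2-\beta}\le11\,c\,m^{2-\beta}.$$

On the other hand, $m-\Lambda\le u^\top v\le(u^\top S_\otimes^{-1}u)^{1/2}(v^\top S_\otimes v)^{1/2}$. This proves (2). The last bound of the theorem follows by considering the cases $m\le2\Lambda$ and $m>2\Lambda$. ■

**Remark 7** *Lemma 6 also gives a regret bound for convex $1$-Lipschitz losses over $n$ trials. Suppose that the hypothesis of Theorem 5 holds with $D=I$. Let $z_t$ be the negative compound subgradient at trial $t$, let $\rho=1-1/n$, and play $\eta\,C_\otimes\sum_{s<t}g_{t-s}\rho^{t-s}z_s$. By (4), with $v=\sum_tz_t$, the regret against $u$ is at most*

$$u^\top v-\frac{2\eta}{3\pi}n^{\beta-1}v^\top S_\otimes v+\eta cn\ \le\ \frac{3\pi}{8\eta}\,n^{1-\beta}\,u^\top S_\otimes^{-1}u+\eta cn .$$

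*With $\eta$ tuned, this is $O(\sqrt H\,n^{1-\beta/2})$. It extends the Euclidean bound of Cesa-Bianchi et al. (2022) to nonsymmetric matrices.*

### 4.1 Implementation in Dual Form

Let $t_1,\dots,t_s$ be the mistakes so far. The prediction at trial $t$ is the sign of

$$\sum_{r\le s}g_{s+1-r}\,C_{i_t,i_{t_r}}\,y_{t_r}\,x_{t_r}^\top x_t .$$

Computing it takes $s$ inner products, as for the dual Perceptron, and these may be replaced by kernel evaluations. Apart from the common mistake counter, a task needs only its own mistaken examples and those of its in-neighbors in the graph of $C$.

## 5. A Matching Lower Bound

We now show that no choice of dual coefficients improves the exponent of Theorem 5.

**Theorem 8** *Let $\theta=\theta(C)$. If $\theta<\pi/2$, then for all $\gamma\in(0,1]$,*

$$M_C(\gamma)\ge\left\lfloor\Big(\frac{2}{3\pi\gamma^2}\Big)^{\pi/(\pi-2\theta)}\right\rfloor .$$

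*If $\theta=\pi/2$, then $M_C(\gamma)=\infty$ for all $\gamma\in(0,1]$.*

The first step is a dual description of the angle.

**Lemma 9** *If $\theta=\theta(C)>0$, there are $a_1,\dots,a_K\in\mathbb C^K$, not all zero, such that every $\xi_j=\sum_iC_{ij}\,a_i^*a_j$ is a real multiple of $e^{\iota\theta}$.*

**Proof** Let $\mu=\iota e^{-\iota\theta}=\sin\theta+\iota\cos\theta$. We need $\mathrm{Re}(\mu\xi_j)=0$ for all $j$.

Suppose that the Hermitian part of $\mu CD$ is positive definite for some nonnegative diagonal $D$. After a small perturbation, we may assume that $D\in\mathcal D$. Testing on $x$ and on $\bar x$ gives

$$\sin\theta\ \mathrm{Re}(x^*CDx)>\cos\theta\ |\mathrm{Im}(x^*CDx)|\qquad\text{for all }x\ne0 .$$

By compactness, $CD$ is $\theta'$-sectorial for some $\theta'<\theta$. This contradicts Lemma 1(i).

These Hermitian parts thus form a convex cone that is disjoint from the open cone of positive definite matrices. Separating the two cones gives a nonzero Hermitian $G\succeq0$ with $\mathrm{Re}\,\mathrm{tr}(\mu GCD)\le0$ for all nonnegative diagonal $D$. Equivalently, $\mathrm{Re}\big(\mu(GC)_{jj}\big)\le0$ for all $j$.

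Increasing $G_{jj}$ by $p$ increases the $j$-th of these numbers by $p\,C_{jj}\sin\theta$ and leaves the others unchanged. We may therefore make them all zero while keeping $G$ nonzero and positive semidefinite. Factoring $G_{ji}=a_i^*a_j$ gives $\xi_j=(GC)_{jj}$. ■

**Proof** [Theorem 8] If $\theta=0$, present $\lfloor\gamma^{-2}\rfloor$ orthonormal instances to one task. They have margin $\gamma$, and a $C$-learner has $w^\top\phi_t=0$ on each of them.

Let $0<\theta<\pi/2$. Put $\nu=2\theta/\pi$, fix $m\ge1$, and set

$$\rho=1-\frac1m,\qquad B=1+\iota\cot\theta,\qquad \gamma_m^2=\frac{2}{3\pi}\,m^{\nu-1}.$$

The scalar $B$ has argument $(1-\nu)\pi/2$, and $e^{\iota\theta}B$ is purely imaginary. Define a Hermitian $m\times m$ matrix $F$ by $F_{tt}=1$ and $F_{ts}=\frac12Bg_{t-s}(\nu)\rho^{t-s}$ for $s<t$. For scalars $z_t$, the quantity $\Phi$ of Lemma 6 equals $z^*Fz$. Hence (4) says that $F-\gamma_m^2\mathbf 1\mathbf 1^\top\succeq0$.

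Write this matrix as a Gram matrix, and append the coordinate $\gamma_m$ to each of its vectors. We obtain unit vectors $f_1,\dots,f_m\in\mathbb C^{m+1}$ with $f_t^*f_s=F_{ts}$. If $f_0$ is the last coordinate vector, then

$$f_0^*f_t=\gamma_m\quad(t\ge1),\qquad\mathrm{Re}\big(e^{\iota\theta}f_t^*f_s\big)=0\quad(1\le s<t). \tag{5}$$

Regard $\mathbb C^K\otimes\mathbb C^{m+1}$ as a real instance space with inner product $\langle z,z'\rangle=\mathrm{Re}\,z^*z'$. Take the $a_i$ from Lemma 9, and use only tasks with $a_i\ne0$. At trial $t$, the candidate for task $i$ is the unit vector $z_t^i=(a_i/\|a_i\|)\otimes f_t$.

If all earlier examples were candidates, the weights of a $C$-learner have the form $w_i=\sum_{s<t}\alpha_sC_{i,i_s}\,a_{i_s}\otimes f_s$ with real $\alpha_s$. By Lemma 9 and (5),

$$\sum_i\|a_i\|\,\langle z_t^i,w_i\rangle=\sum_{s<t}\alpha_s\,\mathrm{Re}\big(\xi_{i_s}\,f_t^*f_s\big)=0 .$$

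So some task has $\langle z_t^i,w_i\rangle\le0$, and the adversary presents it with $y_tx_t=z_t^i$. This forces $m$ mistakes. The sequence has margin $\gamma_m$ with respect to $u_i=(a_i/\|a_i\|)\otimes f_0$. Taking the largest $m$ with $\gamma_m\ge\gamma$ proves the bound.

If $\theta=\pi/2$, take $f_t=1\in\mathbb C$ for all $t\ge0$. Then (5) holds with margin one, and the same adversary continues forever. ■

**Corollary 10** *If $\theta=\theta(C)<\pi/2$, then $M_C(\gamma)=\Theta\big(\gamma^{-2\pi/(\pi-2\theta)}\big)$.*

**Proof** Only the upper bound remains. Put $\beta=1-2\theta/\pi$. If $C$ has one block, apply Lemma 1(ii) and Theorem 5 with the comparator $(u_1,\dots,u_K)/\gamma$, which has zero loss.

In general, run the algorithm with the matrix $CE_\epsilon^{-1}$ of Lemma 1(iii). This only assigns a learning rate to each task, so the result is a $C$-learner. The matrices $DE_\epsilon CE_\epsilon^{-1}$ converge to a $\theta$-sectorial matrix. Theorem 5 therefore applies with orders $\beta_\epsilon\to\beta$. It gives $M_C(\gamma)\le(c\gamma^{-2})^{1/\beta_\epsilon}$, where $c$ depends neither on $\gamma$ nor on small $\epsilon$. Let $\epsilon\to0$. ■

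## 6. Directed Task Graphs

### 6.1 Encoding Directed Prior Knowledge

Let $W_{ij}\ge0$ be the weight of the arc $j\to i$ in a directed graph on the tasks, and let $L=\mathrm{diag}(W\mathbf 1)-W$. The choice $A=I+L$ is the directed version of the construction in Cavallanti et al. (2010, Section 3.3).

**Corollary 11** *Let $C=(I+L)^{-1}$.*

*(i) If no directed cycle of the graph is longer than $\ell$, where $\ell\ge2$, then $M_C(\gamma)=O(\gamma^{-\ell})$.*

*(ii) For the directed cycle on $K\ge3$ tasks with all weights equal to $b>0$,*

$$\theta(C)=\max_k\big|\arg\big(1+b-be^{2\pi\iota k/K}\big)\big|>0 .$$

*Hence $P_C(\gamma)=\infty$ for small $\gamma$. The exponent of $M_C$ tends to $K$ as $b\to\infty$. If $b=1$ and $6$ divides $K$, then $M_C(\gamma)=\Theta(\gamma^{-3})$.*

**Proof** For $x=Az$, the number $x^*DCx$ is the conjugate of $z^*DAz$. Hence $DC$ and $DA$ are sectorial with the same angles, and $\theta(C)=\theta(A)$.

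Each block of $A$ is a positive diagonal matrix plus the Laplacian $L'$ of a strongly connected graph. As in Qiu et al. (2022), scale the rows by the positive left null vector of $L'$. The scaled arc weights form a circulation. The scaled Laplacian is therefore a nonnegative combination of Laplacians of directed cycles. The Laplacian of a cycle of length $n\le\ell$ is normal, and its eigenvalues $1-e^{2\pi\iota k/n}$ lie in the closed sector of half-angle $\pi/2-\pi/\ell$. By Lemma 1(iii), $\theta(A)\le\pi/2-\pi/\ell$, which gives (i).

For (ii), an eigenvector of $A$ with eigenvalue $\lambda$ satisfies $z^*DAz=\lambda z^*Dz$. Thus $\theta(A)\ge\max_\lambda|\arg\lambda|$, with equality here because $A$ is normal. This maximum tends to $\pi/2-\pi/K$ as $b\to\infty$. For $b=1$, the eigenvalues lie on the circle $|\lambda-2|=1$. On this circle the largest argument is $\pi/6$, attained at $2-e^{-\iota\pi/3}$. ■

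### 6.2 Networks with No Two-way Links

Suppose that examples may be sent only along the arcs of a tournament on $K\ge2$ tasks. The graph of $C$ must then be contained in the tournament.

If the Perceptron converges at every margin, Theorem 2 gives $\theta(C)=0$. All blocks are then balanced, and since no arc has a reverse arc, the graph of $C$ is acyclic. The adversary can visit the tasks in reverse topological order and present the same $\lfloor\gamma^{-2}\rfloor$ orthonormal examples to each. This forces $K\lfloor\gamma^{-2}\rfloor$ mistakes on identical tasks, so sharing gains nothing in the worst case.

The fractional Perceptron does gain. Let $Q$ be the skew-symmetric matrix with $Q_{ij}=1$ when $j\to i$, and let $\|Q\|$ be its spectral norm. Write $\bar u=\frac1K\sum_iu_i$ and $\mathrm{VAR}[u]=\frac1K\sum_i\|u_i-\bar u\|^2$.

**Corollary 12** *Let $n\ge8$, $b=\|Q\|\ln n$, $C=bI+\mathbf 1\mathbf 1^\top+Q$, and $\beta=1-1/\ln n$. The graph of $C$ is the tournament. As long as $m\le n$, the algorithm of Figure 1 satisfies, for every $u$,*

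$$m\le\Lambda+30H'+\sqrt{30H'\Lambda},\qquad\text{where}\quad H'=(b+1)\|\bar u\|^2+2K\,\mathrm{VAR}[u].$$

**Proof** The symmetric part of $C$ is $S=bI+\mathbf 1\mathbf 1^\top$, and $|x^*Qx|\le x^*Sx/\ln n$. Since $\arctan(1/\ln n)\le(1-\beta)\pi/2$, Theorem 5 applies with $D=I$. As $b\ge1$,

$$H=(b+1)\Big(\frac{K\|\bar u\|^2}{b+K}+\frac{K\,\mathrm{VAR}[u]}{b}\Big)\le H' .$$

For $m\le n$ we have $m^{2-\beta}\le em$. So (2) gives $m\le\Lambda+\sqrt{30H'm}$, and we solve for $m$. ■

For a prime $K\equiv3\pmod4$, the Paley tournament has $Q_{ij}$ equal to the Legendre symbol of $i-j$, and $\|Q\|=\sqrt K$. Suppose that the tasks are identical with margin $\gamma$. Take the smallest integer $n\ge8$ with $n>30(1+\sqrt K\ln n)\gamma^{-2}$. By Corollary 12, the $n$-th mistake never occurs. On sequences of any length, the algorithm therefore makes

$$O\big(\sqrt K\,\gamma^{-2}\ln(K/\gamma)\big)$$

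mistakes, with an absolute constant.

## 7. Conclusions and Open Problems

The multitask Perceptron converges on all data with a positive margin exactly when each strongly connected part of its matrix is symmetric and positive definite up to row scaling. Each one-way link along the longest chain of such parts costs a factor $1/\gamma$. Beyond this class, the angle of the matrix determines the optimal mistake exponent, and power-law memory attains it. Three questions remain open.

1. The fractional Perceptron stores all its mistakes. How many vectors per task are needed to attain the optimal exponent? Theorem 3 rules out the natural one-vector rules.

2. The lower bound of Theorem 8 uses a dimension that grows as $\gamma\to0$. What is the optimal rate of a $C$-learner in fixed dimension?

3. For a given directed network and identical tasks, which sharing matrix has the best dependence on $K$? We do not know whether the factor $\sqrt K$ of Section 6.2 is optimal.

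## Appendix A.

We prove that $P_C(\gamma)=\Omega(\gamma^{-(h(C)+1)})$, using identical tasks in $\mathbb R^3$. This completes the proof of Theorem 2. Scale the rows so that $C_{ii}=1$, and let $R$ be a large parameter. All implied constants depend only on $C$.

*Planar runs.* We construct a sequence of steps $(i_s,f_s)$, where each $f_s$ is a complex number of modulus one. Let $\omega_i=\sum_sC_{i,i_s}f_s$, summed over the steps made so far. Let $n_i$ count those steps for which $C_{i,i_s}\ne0$. Every step on a task $i$ uses

$$f=\Big(-\frac1R+\iota\sqrt{1-R^{-2}}\Big)\frac{\omega_i}{|\omega_i|},$$

except that the very first step uses $f=1$. Thus $\mathrm{Re}(\bar f\omega_i)=-|\omega_i|/R$, and the step changes $|\omega_i|^2$ by $1-2|\omega_i|/R$.

Call the step *safe* if $n_i\le c_0R|\omega_i|$ just before it. We will make all steps safe with a constant $c_0$ that does not depend on $R$.

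Lift the run to the examples $y_sx_s=(\sqrt{1-\gamma^2}\,f_s,\gamma)$, which have margin $\gamma$. If all earlier trials were mistakes, the Perceptron's signed margin at a safe step on task $i$ is at most

$$-(1-\gamma^2)\frac{|\omega_i|}{R}+\gamma^2n_i\max_j|C_{ij}| .$$

This is nonpositive when $R=c_1/\gamma$, with $c_1$ a small enough constant and $\gamma$ small. It therefore suffices to construct a safe run of length $\Omega(R^{h(C)+1})$.

*Rotations.* If $|\omega_i|=\Omega(R)$, a step on task $i$ changes $|\omega_i|$ by $O(1/R)$ and advances its argument by $\Theta(1/|\omega_i|)$. Repeated steps can thus rotate $\omega_i$ through any prescribed angle in $[\pi,4\pi]$, with error $O(1/R)$. Such a rotation takes $\Theta(|\omega_i|)$ steps, during which the modulus changes by a factor $1+O(1/R)$.

Say that the run is in *state $(p,k)$* if it has length $\Theta(R^{k+1})$, $|\omega_p|=\Theta(R^k)$, and $|\omega_i|=O(R^k)$ for all $i$. Fix a directed path that meets $h(C)$ components. We move along it in three kinds of stages.

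*Starting.* Make $\lfloor R^2/16\rfloor$ steps on the first task $p$ of the path. After $t$ of them we have $t/2\le|\omega_p|^2\le t$. Hence $n_p=t\le R|\omega_p|$, the steps are safe, and we reach state $(p,1)$.

*Crossing an arc $p\to q$.* In state $(p,k)$, rotating $\omega_p$ through $\pi$ takes $O(R^k)$ safe steps. It adds $-(2+O(1/R))C_{ip}\omega_p$ to each $\omega_i$. Since $C_{qp}\ne0$, we have $|\omega_q|=\Theta(R^k)$ either before or after this rotation. Performing it if necessary, we reach state $(q,k)$, and $|\omega_p|=\Theta(R^k)$ still holds.

*Amplifying across a one-way arc.* Suppose that the arc just crossed joins different components. Then $C_{pq}=0$, so steps on $q$ affect neither $\omega_p$ nor $n_p$. Repeat the following two moves $\lfloor\epsilon R\rfloor$ times, where $\epsilon>0$ is a small constant.

1. Rotate $\omega_q$ through an angle in $[2\pi,4\pi]$ so that it points in the direction of $-C_{qp}\omega_p$, up to an error $O(1/R)$.
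2. Rotate $\omega_p$ through $\pi$.

For small enough $\epsilon$, every product of the factors $1+O(1/R)$ incurred in this stage lies in $[1/2,2]$. Hence $|\omega_p|=\Theta(R^k)$ and $n_p=O(R^{k+1})$ throughout, and the steps on $p$ are safe.

The second move increases $|\omega_q|$ by $\Theta(R^k)$. During the first move of the $j$-th repetition we therefore have $|\omega_q|=\Theta(jR^k)$. The length of the run at that time is $O(R^{k+1}+j^2R^k)=O(R|\omega_q|)$, so the steps on $q$ are safe too.

At the end of the stage, $|\omega_q|=\Theta(R^{k+1})$ and the run has length $\Theta(R^{k+2})$. The vectors $f$ used in this stage sum to $\Delta\omega_p$ on task $p$ and to $\Delta\omega_q-C_{qp}\Delta\omega_p$ on task $q$, where $\Delta$ denotes the change over the stage. Every $\omega_i$ is consequently $O(R^{k+1})$, and we are in state $(q,k+1)$.

The path has $h(C)-1$ arcs between components. It therefore ends in a state with $k=h(C)$, after $\Theta(R^{h(C)+1})$ safe steps. ■
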